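# Penalized Estimating Equations Overcorrect for Length Bias in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse accelerated failure time models have been fitted to right-censored length-biased data by penalizing a quadratic form in inverse-probability-weighted estimating equations. We ask what this method estimates when the dimension $p$ is not small relative to the sample size $n$. We assume bounded errors and linear predictors, bounded and well-conditioned sub-Gaussian covariates, root-$n$ estimated weights, and follow-up that can exceed some lifetimes. With identity weighting, the loss targets an explicit vector at a distance of exact order $p/(n+p)$ from the truth. As $p/n\to\infty$, the length-bias correction is in effect applied twice. When $p\gg\sqrt n$, no penalty on the slopes removes the resulting prediction error. No weighting matrix computed from the covariates improves the worst-case order, even when the fit is restricted to the true support. We also prove that multi-stage penalization recovers the oracle estimator when the displaced target has bounded $\ell_1$ norm and the relevant coefficients are large enough in both the target and the truth. Without the condition on the target's coefficients, it can miss a coefficient of order $p/(n+p)$ for all tuning parameters above the noise level.

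*Key words and phrases:* Accelerated failure time model; Length-biased data; Many moment conditions; Multi-stage penalization; Oracle property.

## 1. Introduction

A prevalent cohort recruits people who already have a condition and follows them until failure or censoring. If onsets occur at a constant rate, the chance of recruitment is proportional to the duration of the condition. Long durations are then overrepresented, and censoring of the total duration is informative.

Vardi (1982) and Asgharian et al. (2002) estimated the population distribution from length-biased samples. For the accelerated failure time (AFT) model, Shen et al. (2009) corrected both distortions by giving each observed failure an inverse probability weight. Their estimating equations are linear in the coefficients.

He, Zhou and Zou (2020) brought variable selection to this setting. They turned the equations $U(\beta)=0$ into a working loss $U(\beta)^TWU(\beta)$, added a folded concave penalty, and stated an oracle theorem for any given positive definite $W$. Because the estimator with $W=I$ kept too many variables in simulations, they also proposed a multi-stage procedure. It performed much better, but their theorem does not cover it.

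All positive definite matrices give the same roots, so the choice of $W$ appears to affect only efficiency. A sparse vector, however, cannot solve $p$ noisy equations. It can reduce their sum of squares by making them less noisy, and their variance involves the *squares* of the weights. This raises a question that does not seem to have been asked: does the penalized estimator still apply the correct amount of length-bias correction?

We show that it does not, and that the error is governed by $\rho=p/(n+p)$. Under the conditions of Section 4, we make three contributions.

1. For identity weighting we identify the target of the loss, and we bound the error from above and below. The lower bound covers every penalty on the slopes and every tuning rule. It implies that the oracle theorem of He et al. (2020) cannot hold as stated for length-biased samples (Remark 1).
2. The order $\rho$ cannot be improved, in the worst case over supports, by any weighting matrix computed from the covariates. This holds for the estimator that is given the true support.
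3. We prove an oracle theorem for the multi-stage procedure, with its estimated weighting matrices and its stopping rule. It requires that the target have bounded $\ell_1$ norm and that the bias not cancel a relevant coefficient. An example shows that such cancellation does occur.

The underlying mechanism is the many-moment bias of econometrics (Nagar, 1959; Bekker, 1994). Han and Phillips (2006) and Newey and Windmeijer (2009) showed that a quadratic criterion with many moments contains a variance term that displaces its minimizer, and (3.2) below is an instance of their decomposition. Their parameter has fixed dimension and is not penalized. High-dimensional methods avoid noise accumulation by selecting moments (Fan and Liao, 2014; Chang et al., 2018) or by using the maximum norm (Belloni et al., 2018). We know of no earlier result that identifies the limit of the penalized quadratic criterion with $p\gg n$ parameters, or that gives a lower bound over all covariate-dependent weighting matrices.

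Section 2 describes the data, and Section 3 defines the estimators and their target. Section 4 states the results, Section 5 works out two examples, and Section 6 discusses their scope. Proofs are in the Supplementary Materials.

## 2. Notation and Model

### 2.1 Length-biased data

Given covariates $x$, the population lifetime $\tilde T$ has distribution $F(\cdot\mid x)$ and mean $\mu(x)$. For a sampled subject, the time $A$ from onset to recruitment and the lifetime $T$ have conditional law
$$I(0<a<t)\,da\,F(dt\mid x)/\mu(x).$$
The residual censoring time $C\in(0,\infty]$ is independent of $(A,T,X)$. We observe $n$ independent copies of $(Y,A,\delta,X)$, where $Y=\min(T,A+C)$ and $\delta=I(T-A\le C)$. Throughout, $P$ and $E$ refer to sampled subjects.

Let $\pi(t)=\int_0^tP(C>u)\,du$, and let $\hat\pi$ be its Kaplan–Meier version. The true and estimated weights are $D=\delta/\pi(Y)$ and $\hat D=\delta/\hat\pi(Y)$.

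### 2.2 Accelerated failure time model

In the population,
$$\log\tilde T=X^T\beta^*+\epsilon,\qquad X=(Z_0,\dots,Z_{p-1})^T,\quad Z_0=1,$$
where $\epsilon$ has mean zero and is independent of $X$. Expectation over this error law is denoted by $E_0$. Let $\mathcal A$ consist of the intercept and the nonzero slopes, and put $s=|\mathcal A|$, $\eta=X^T\beta^*$ and $R=\delta(\log Y-\eta)$.

Since $P(\delta=1,T\in dt\mid x)=\pi(t)F(dt\mid x)/\mu(x)$, we have
$$E(D\mid X)=\frac1{\mu(X)},\quad E(DR\mid X)=0,\quad E(D^2\mid X)=\frac{\omega(\eta)}{\mu(X)},\quad E(D^2R\mid X)=\frac{q(\eta)}{\mu(X)},\tag{2.1}$$
where
$$\omega(\eta)=E_0\{1/\pi(e^{\eta+\epsilon})\},\qquad q(\eta)=E_0\{\epsilon/\pi(e^{\eta+\epsilon})\}.$$
The second identity justifies the estimating function of Shen et al. (2009),
$$U(\beta)=\frac1n\sum_{i=1}^n\hat D_iX_i(\log Y_i-X_i^T\beta).$$
The fourth is the source of the bias. The quantity $q(\eta)$ is the covariance of $\epsilon$ with a nonincreasing function of $\epsilon$, so $q\le0$.

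Write $\mathbf X$ for the design matrix, $\|v\|_n=n^{-1/2}\|\mathbf Xv\|_2$, $\hat\Gamma=n^{-1}\sum_i\hat D_iX_iX_i^T$, and
$$\kappa=p/n,\qquad \rho=p/(n+p),\qquad \tau_n=\{\log(np)/n\}^{1/2}.$$
The symbols $\lesssim$ and $\asymp$ hide deterministic constants that do not depend on $n$.

## 3. Methodology

### 3.1 Penalized estimating equations

Given a convex quadratic loss $Q$, the local linear approximation (LLA) algorithm (Zou and Li, 2008; Fan et al., 2014) computes three successive minimizers of
$$Q(\beta)+\sum_{j\ge1}\lambda_j|\beta_j|.\tag{3.1}$$
The first is the LASSO, with $\lambda_j=\lambda$. The other two use $\lambda_j=P_\lambda'(|\hat\beta_j|)$, evaluated at the preceding solution. Here $P_\lambda$ is the SCAD penalty (Fan and Li, 2001) or MCP (Zhang, 2010), with a fixed shape parameter $a$. For both penalties, $0\le P_\lambda'\le P_\lambda'(0)=\lambda$, $P'_\lambda(t)\ge\lambda/2$ for $t\le\lambda/2$, and $P'_\lambda(t)=0$ for $t\ge a\lambda$.

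The *one-stage estimators* are these three solutions for
$$L(\beta)=\|U(\beta)\|_2^2/\{2(1+\kappa)\}.$$
The denominator puts the loss on unit scale. When $p=O(n)$, omitting it changes only constants.

For a general $W$, the *working-data oracle* $\tilde\beta^W$ is any minimizer of $U^TWU$ among vectors supported on $\mathcal A$. The *true oracle* solves $U_{\mathcal A}(\beta)=0$ on that support.

### 3.2 Multi-stage penalization

The procedure of He et al. (2020) starts from the last one-stage solution. Given a current estimate $\hat\beta$, let $S$ be its support together with the intercept, and set
$$W_S^{-1}=\frac1n\sum_i\hat D_i^2(\log Y_i-X_i^T\hat\beta)^2X_{iS}X_{iS}^T.$$
The next estimate is obtained by applying LLA to $U_S^TW_SU_S$ over vectors supported on $S$. The procedure stops when $S$ does not change, and then solves $U_S=0$.

### 3.3 The target of the working loss

Put $\nu=\|X\|_2^2/p$ and
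$$\Gamma=E(DXX^T),\qquad\Omega=E(\nu D^2XX^T),\qquad b=E(\nu D^2RX).$$
With the true weights in place of the estimated ones,
$$E\|U(\beta)\|_2^2=(1-n^{-1})\|\Gamma(\beta-\beta^*)\|_2^2+\kappa E\{\nu D^2(\log Y-X^T\beta)^2\}.\tag{3.2}$$
Let $\bar L$ be the right side, with $1-n^{-1}$ replaced by $1$, divided by $2(1+\kappa)$. Its Hessian and minimizer are
$$H=(1-\rho)\Gamma^2+\rho\,\Omega,\qquad \beta^\circ=\beta^*+\rho H^{-1}b.\tag{3.3}$$

As $p/n\to\infty$, only the second term of (3.2) matters. Apart from the covariate factor $\nu$, that term is a least squares criterion with weight $D^2$ in place of $D$. This is the sense in which the correction is applied twice.

## 4. Theoretical properties

The dimension, the covariate law and $\beta^*$ may change with $n$. We use the following conditions, with a fixed constant $K$.

(A) $\|X\|_\infty\le K$, $\lambda_{\min}(EXX^T)\ge1/K$ and $P(\nu\ge1/K)\to1$. For every unit vector $v$, the sub-Gaussian norm of $v^TX$ is at most $K$.

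(B) The error law is fixed and nondegenerate, $|\epsilon|\le K$, and $|\eta|\le K$.

(C) The law of $C$ is fixed, and $\max_{i:\delta_i=1}|\hat\pi(Y_i)-\pi(Y_i)|=O_p(n^{-1/2})$.

(D) $P(C\ge T+1/K)\ge1/K$.

Condition (A) allows correlated covariates, but requires them to be approximately centered. Condition (B) makes the weights bounded, which He et al. (2020) also assume. Condition (C) asks for the usual root-$n$ accuracy of the integrated Kaplan–Meier estimator. In our examples, $\hat\pi=\pi$ with probability tending to one. Condition (D) is used only for lower bounds. It excludes follow-up so short that all failures receive the same weight.

**Theorem 1.** *Assume (A)–(C).*

*(i) For large $n$, $\|\beta^\circ-\beta^*\|_2\lesssim\rho$. If (D) also holds, then $\|\beta^\circ-\beta^*\|_2\asymp\rho$.*

*Let $\lambda$ be deterministic with $\lambda/\tau_n\to\infty$. With probability tending to one, each one-stage estimator satisfies the following bounds.*

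*(ii) If $s\lambda^2=O(1)$, then $\|\hat\beta-\beta^*\|_n\lesssim\|\hat\beta-\beta^*\|_2\lesssim\lambda\sqrt s+\rho$.*

*(iii) If $\lambda(1+\|\beta^\circ\|_1)\to0$, then $\|\hat\beta-\beta^\circ\|_2^2\lesssim\lambda(1+\|\beta^\circ\|_1)$.*

The norm $\|\beta^\circ\|_1$ is bounded, for example, if $\mathcal A$ lies in a block of bounded size and the vector of remaining covariates is symmetric and independent of that block. In that case $\beta^\circ$ is supported on the block.

The term $\rho$ in (ii) cannot be removed by changing the penalty.

**Theorem 2.** *Assume (A)–(D) and $p/\sqrt n\to\infty$. There is a constant $c>0$ such that, with probability tending to one, every $\hat\beta$ with $\partial L(\hat\beta)/\partial\beta_0=0$ satisfies*
$$\|\hat\beta-\beta^*\|_n\ge c\rho.$$
*This includes every local minimizer of $L$ plus any penalty on the slopes, however the penalty is chosen from the data.*

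Thus, under (A)–(D) and $\tau_n\ll\lambda\ll s^{-1/2}$, the one-stage estimators are $\ell_2$-consistent if and only if $p=o(n)$.

**Remark 1.** Take $p=n$, independent sign covariates, fixed nonzero coefficients, uniform errors and no censoring. The eigenvalues in Theorem 1 of He et al. (2020) are then of order one with probability tending to one. So is their restricted eigenvalue, by (S.2) below. With $\lambda_{\rm lasso}=n^{-1/3}$ and $\lambda=n^{-1/4}$, that theorem asserts support recovery and convergence to the true oracle. The true oracle is consistent, so this contradicts Theorem 2.

Their theorem therefore fails if its condition of centered sub-Gaussian errors refers to the population. The condition cannot hold for the sampled errors, whose mean is $E_0(\epsilon e^\epsilon)/E_0e^\epsilon>0$.

One might hope to do better by standardizing, whitening or otherwise reweighting the equations. The next result shows that this does not improve the order.

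**Theorem 3.** *(i) Under (A)–(C) with bounded $s$,*
$$\tilde\beta^{I}_{\mathcal A}-\beta^*_{\mathcal A}=\rho H_{\mathcal{AA}}^{-1}b_{\mathcal A}+O_p(n^{-1/2}).$$

*(ii) Let $\epsilon$ be uniform on $(-1/2,1/2)$, let $C\equiv1$, and let the sampled $Z_1,\dots,Z_{p-1}$ be independent uniform signs. There is an absolute constant $c>0$ with the following property. For all $n\ge1/c$, all $p\ge2$ and every positive definite $W=W(\mathbf X)$, at least one of the models $\eta=(1\pm Z_j)/4$, $1\le j<p$, satisfies*
$$P\big(\|\tilde\beta^W-\beta^*\|_2\ge c\rho\big)\ge c.$$

For any such $W$, uniform consistency of the working-data oracle therefore requires $p=o(n)$. Uniform root-$n$ consistency requires $p=O(\sqrt n)$.

**Remark 2.** A matrix that depends on the outcomes can avoid the bias. For the Moore–Penrose inverse $W=\hat\Gamma^+$, the working loss equals $n^{-1}\sum_i\hat D_i(\log Y_i-X_i^T\beta)^2$ up to an additive constant. This is the length-biased analogue of the criterion of Huang et al. (2006). For this loss, Theorem 1(ii) holds without the term $\rho$, as shown in Section S2.

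The multi-stage procedure can avoid the bias in another way, because it discards equations along with variables.

**Theorem 4.** *Assume (A)–(C) and $\|\beta^\circ\|_1=O(1)$. Use the same deterministic $\lambda$ at all stages, where $\lambda\to0$, $\lambda/(\sqrt s\,\tau_n)\to\infty$, and*
$$\lambda^{-1/2}\min_{j\in\mathcal A\setminus\{0\}}\min(|\beta_j^*|,|\beta_j^\circ|)\to\infty.\tag{4.1}$$
*Then, with probability tending to one, the multi-stage procedure stops at $\mathcal A$ and returns the true oracle.*

If $s$ is bounded and the minimum in (4.1) stays away from zero, a suitable $\lambda$ exists whenever $\log p=o(n)$. The presence of $\beta^\circ$ in (4.1) is essential.

**Theorem 5.** *Let $p\ge4$ and $\log p=o(n)$. There are models satisfying (A)–(D), with $s=4$, $EXX^T=I$, $\|\beta^\circ\|_1=O(1)$ and all nonzero coefficients at least $\rho/100$, for which the following holds. If $\lambda_n/\tau_n\to\infty$, then with probability tending to one, a relevant variable is omitted by all three one-stage estimators, simultaneously for all tuning parameters at least $\lambda_n$. The multi-stage procedure then omits it too.*

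The nonzero coefficients in these models depend only on $p/n$. When $p=n$, a fixed effect is therefore missed with probability tending to one.

## 5. Examples

Both examples use a factorial design. Among sampled subjects, $Z_1,Z_2,Z_4,\dots,Z_{p-1}$ are independent uniform signs and $Z_3=Z_1Z_2$. The predictor $\eta$ depends only on $(Z_1,Z_2)$.

Here $\nu=1$. By symmetry, $\Gamma$ and $\Omega$ have no entries linking the block $\{0,1,2,3\}$ to the other coordinates, and $b$ is supported on this block. The four values of $(1,Z_1,Z_2,Z_3)$ are orthogonal with squared norm $4$. Hence $\|\Gamma v\|_2^2=E\{(X^Tv)^2/\mu(X)^2\}$ for $v$ supported on the block. We can therefore minimize $\bar L$ separately in each of the four cells, which gives
$$X^T\beta^\circ=\eta+\frac{\kappa\,q(\eta)}{1/\mu(X)+\kappa\,\omega(\eta)}.\tag{5.1}$$

**Example 1.** Suppose there is no censoring and $\epsilon$ is symmetric. Put $\mu_0=E_0e^\epsilon$ and $d=E_0(\epsilon e^\epsilon)/\mu_0$. Ignoring length bias shifts the intercept by $+d$. Since $\pi(t)=t$, formula (5.1) leaves the slopes unchanged and gives
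$$\beta_0^\circ-\beta_0^*=-d\,\frac{\kappa\mu_0^2}{1+\kappa\mu_0^2}.$$
As $p/n\to\infty$, the bias after correction is the exact opposite of the bias without correction.

For errors uniform on $(-h,h)$, we have $\mu_0=\sinh(h)/h$ and $d=h\coth h-1$. Table 1 evaluates the formula at the ratios $p/n$ used in the simulations of He et al. (2020).

Table 1: Limiting intercept bias in Example 1.

| Error half-width | No correction | $\kappa=0.1$ | $\kappa=0.5$ | $\kappa=2$ | $\kappa\to\infty$ |
|---|---|---|---|---|---|
| $h=1/2$ | 0.082 | −0.008 | −0.029 | −0.056 | −0.082 |
| $h=\sqrt3$ (unit variance) | 0.844 | −0.169 | −0.469 | −0.703 | −0.844 |

**Example 2.** Censoring carries the bias into the slopes. Let $C\equiv1$ and let $\epsilon$ be uniform on $(-1/2,1/2)$. Then $\pi(t)=\min(t,1)$, so $q(\eta)=0$ and $\omega(\eta)=1$ for $\eta\ge1/2$. Direct integration gives
$$q_0:=-q(0)=7/8-\sqrt e/2>0,\qquad\omega(0)=\sqrt e-1/2.$$
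By (5.1), a cell with $\eta=0$ is shifted downward by
$$d_\kappa=\frac{\kappa q_0}{1/\mu_0+\kappa\omega(0)},\qquad 0.044\rho\le d_\kappa\le0.0441.$$

Let $\eta=0,\ 1/2,\ 1+t$ when $Z_1+Z_2=-2,\ 0,\ 2$, respectively. Then
$$\beta_3^*=t/4,\qquad\beta_3^\circ=(t-d_\kappa)/4.$$

If $t=0$, the loss creates an interaction that is absent from the population. For fixed $\kappa>0$ and $\tau_n\ll\lambda\ll1$, the one-stage estimators select it by Theorem 1(iii), and the multi-stage procedure removes it by Theorem 4.

If $t=d_\kappa$, the loss erases a real interaction. This is the model used in Theorem 5.

## 6. Discussion

Unbiased estimating equations need not yield a consistent penalized estimator. Under our conditions, the working loss for length-biased data carries a bias of order $p/(n+p)$. The later stages of the multi-stage procedure can remove variables that this bias introduces, but they cannot restore a variable that it hides. Starting from the loss in Remark 2 removes the bias from the first stage.

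Our upper bounds use deterministic tuning and do not cover the extended BIC. We therefore do not claim that the bias explains all the false positives reported by He et al. (2020). Theorem 3(ii) concerns estimation on the true support, and Theorem 5 concerns identity weighting. A selection lower bound for every covariate-based matrix remains open, as does the extension to unbounded weights.

## Supplementary Materials

We abbreviate "with probability tending to one" to w.p.a.1. The letter $c$ denotes positive constants, and $\|\cdot\|_{\rm op}$ is the operator norm.

### S1. Preliminaries

By (B) and (C), $D_i\asymp1$ when $\delta_i=1$, and $\max_i|\hat D_i-D_i|=O_p(n^{-1/2})$. By (2.1) and (A), $\|b\|_2\lesssim1$, and the eigenvalues of $\Gamma$, $\Omega$ and $H$ are of order one for large $n$. For the lower bound on $\Omega$, note that $E\{(v^TX)^2I(\nu<1/K)\}\to0$ uniformly over unit $v$, by the Cauchy–Schwarz inequality.

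We use two standard facts (Vershynin, 2012). A sum of at most $n$ independent centered variables with bounded sub-exponential norms has $L^r$ norm $\lesssim\sqrt{nr}$ for $2\le r\lesssim n$. Also, under (A),
$$\|\mathbf X\|_{\rm op}\lesssim\sqrt n+\sqrt p+t\quad\text{with probability at least }1-2e^{-t^2}.\tag{S.1}$$

For $u\in\mathbb R^{1+p}$, let $y(u)=(R,X^T)u$ and $g(u)=E\{Dy(u)X\}$. Define
$$B_n(u,u')=\frac1{n(n+p)}\sum_{i,l}\hat D_i\hat D_l\,y_i(u)y_l(u')X_i^TX_l,$$
$$B(u,u')=(1-\rho)g(u)^Tg(u')+\rho E\{\nu D^2y(u)y(u')\}.$$
At $u=(1,\beta^*-\beta)$, we have $L(\beta)=B_n(u,u)/2$ and $\bar L(\beta)=B(u,u)/2$.

**Lemma 1.** *Assume (A)–(C). Over any deterministic collection of $N$ pairs of unit vectors with $\log N\le n$,*
$$\max|B_n-B|=O_p\big(\{\log(2N)/n\}^{1/2}\big).$$

*Proof.* Take $r=2+\log N$, and first use the true weights. It suffices to bound each difference by a multiple of $\sqrt{r/n}$ in $L^r$.

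The diagonal terms sum to $\rho n^{-1}\sum_i\nu_iD_i^2y_i(u)y_i(u')$. The summands are sub-exponential, so this has the required deviation from its mean.

For the other terms, write $D_iy_i(u)X_i=g+a_i$ and $D_iy_i(u')X_i=g'+a_i'$. The vectors $g,g'$ have bounded norm. All unit projections of $a_i$ and $a_i'$ are centered, with bounded sub-exponential norm. The off-diagonal sum, divided by $n^2$, equals
$$(1-n^{-1})\Big\{g^Tg'+\frac1n\sum_i(g'^Ta_i+g^Ta_i')\Big\}+\frac1{n^2}\sum_{i\ne l}a_i^Ta_l'.$$
The linear sum has the required size.

The sum over $i\ne l$ is four times the average, over all subsets $J$ of $\{1,\dots,n\}$, of $(\sum_{i\in J}a_i)^T(\sum_{l\notin J}a_l')$. Conditionally on the records outside $J$, this product has $L^r$ norm $\lesssim\sqrt{nr}\,\|\sum_{l\notin J}a_l'\|_2$. Moreover,
$$\Big\|\sum_{l\notin J}a_l'\Big\|_2\lesssim\|\mathbf X\|_{\rm op}\Big\{\sum_ly_l(u')^2\Big\}^{1/2}+n.$$
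By (S.1) and the Cauchy–Schwarz inequality, the right side has $L^r$ norm $\lesssim\sqrt{n(n+p)}$. After division by $n(n+p)$, the contribution is $\lesssim\sqrt{r/(n+p)}$.

Finally, replacing $D_i$ by $\hat D_i$ changes $B_n$ by at most
$$O_p(n^{-1/2})\,\frac{\|\mathbf X\|_{\rm op}^2}{n+p}\,\max_u\frac1n\sum_iy_i(u)^2=O_p(n^{-1/2}),$$
where the maximum is over the vectors in the collection. ∎

Let $\hat H=\nabla^2L$, and suppose $m\ge1$ and $m\tau_n^2\to0$. Apply Lemma 1 to $1/4$-nets of the unit spheres on all supports of size at most $2\lceil m\rceil$. These nets have total log-cardinality $\lesssim m\log(ep)$. Hence $v^T(\hat H-H)v=o_p(1)$ uniformly over such sparse unit vectors.

Lemma 12 of Loh and Wainwright (2012) states that a quadratic form bounded in absolute value by $\zeta$ on $2m$-sparse unit vectors is bounded by $27\zeta(\|v\|_2^2+\|v\|_1^2/m)$ at every $v$. Therefore
$$|v^T(\hat H-H)v|\le\zeta_n(\|v\|_2^2+\|v\|_1^2/m)\quad\text{for all }v,\qquad\zeta_n=o_p(1).\tag{S.2}$$
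The same argument, with Bernstein's inequality in place of Lemma 1, gives (S.2) for the pairs $(\hat\Gamma,\Gamma)$ and $(\mathbf X^T\mathbf X/n,EXX^T)$. Hoeffding's inequality and (C) give
$$\|U(\beta^*)\|_\infty\lesssim\tau_n\quad\text{w.p.a.1.}\tag{S.3}$$

The next lemma adapts the argument of Bickel et al. (2009) to a gradient with a nonvanishing component.

**Lemma 2.** *Let $Q$ be a convex quadratic whose Hessian $\hat H$ satisfies (S.2), with $\zeta_n$ below a sufficiently small constant and with $H$ having eigenvalues of order one. Let $\bar\beta$ be supported on a set $J\ni0$ with $|J|\le m$. Suppose that $0\le\lambda_j\le\lambda$, that $\lambda_j=\lambda$ outside $J$, and that*
$$\nabla Q(\bar\beta)=u+w,\qquad\|u\|_\infty\le\lambda/2,\qquad\|w\|_2\le\lambda\sqrt m.$$
*Then every minimizer $\hat\beta=\bar\beta+\Delta$ of (3.1) satisfies*
$$\|\Delta\|_1\le6\sqrt m\|\Delta\|_2,\qquad\|\Delta\|_2\lesssim\lambda\sqrt m,\qquad\|\hat\beta\|_0\lesssim m.$$

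*Proof.* Comparing the objective at $\hat\beta$ and $\bar\beta$ gives
$$\Delta^T\hat H\Delta+\lambda\|\Delta\|_1\le2\lambda\sqrt m\|\Delta\|_2+4\lambda\|\Delta_J\|_1\le6\lambda\sqrt m\|\Delta\|_2.$$
This proves the first claim. By (S.2), $\Delta^T\hat H\Delta\ge c\|\Delta\|_2^2$. The second claim follows, together with $\Delta^T\hat H\Delta\lesssim\lambda^2m$.

Let $z_j=\operatorname{sign}(\hat\beta_j)I(j\notin J)$ and $f=\|z\|_0$. The optimality conditions give $\lambda f=-z^T(u+w+\hat H\Delta)$. Also $z^T\hat Hz\lesssim f+\zeta_nf^2/m$. The Cauchy–Schwarz inequality now yields $f\lesssim\sqrt{mf}+\sqrt{\zeta_n}f$, and hence $f\lesssim m$. ∎

### S2. Proof of Theorem 1

The upper bound in (i) follows from (3.3).

For the lower bound, let $\epsilon_-$ be the left endpoint of the error law and $c_+$ the right endpoint of the censoring law. The set
$$\{t\in[-K,K]:e^{t+\epsilon_-}+1/K\le c_+\}$$
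is compact. By (D), it contains $\eta$ with probability at least $1/K$. For $t$ in this set, $\pi$ increases strictly just to the right of $e^{t+\epsilon_-}$. Thus $1/\pi(e^{t+\epsilon})$ is a nonconstant, nonincreasing function of $\epsilon$, and $q(t)<0$. By continuity, $q\le-c$ on the set. Since $q\le0$ everywhere and $P(\nu\ge1/K)\to1$, for large $n$ we have
$$b_0=E\{\nu q(\eta)/\mu(X)\}\le-c.\tag{S.4}$$
Together with (3.3), this proves (i).

Next take any deterministic $\bar\beta$ supported on $k$ coordinates that include the intercept, with
$$r_n:=\lambda\sqrt k+\|\bar\beta-\beta^\circ\|_2=O(1).$$
Lemma 1 gives $\nabla L(\bar\beta)=u+H(\bar\beta-\beta^\circ)$ with $\|u\|_\infty=O_p(\tau_n)$. Let $m$ be a sufficiently large multiple of $r_n^2/\lambda^2$. Then $m\tau_n^2\to0$, so Lemma 2 applies to the LASSO w.p.a.1.

For each of the next two steps, enlarge $J$ by the support of the preceding solution, and enlarge $m$ by a constant factor. Lemma 2 applies again. All three solutions therefore satisfy
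$$\|\hat\beta-\bar\beta\|_2\lesssim r_n,\qquad\|\hat\beta-\bar\beta\|_1\lesssim r_n^2/\lambda,\qquad\|\hat\beta\|_0\lesssim r_n^2/\lambda^2.\tag{S.5}$$

For (ii), take $\bar\beta=\beta^*$. The comparison of $\|\cdot\|_n$ with $\|\cdot\|_2$ follows from the first claim of Lemma 2 and (S.2) for $\mathbf X^T\mathbf X/n$.

For (iii), obtain $\bar\beta$ from $\beta^\circ$ by setting to zero the slopes of absolute value at most $\lambda$. Then $k\le1+\|\beta^\circ\|_1/\lambda$ and $\|\bar\beta-\beta^\circ\|_2^2\le\lambda\|\beta^\circ\|_1$, and (S.5) gives the result. ∎

The loss in Remark 2 has Hessian $2\hat\Gamma$ and gradient $-2U(\beta^*)$ at $\beta^*$. By (S.3), the same proof applies with $\bar\beta=\beta^*$, $w=0$ and $m\asymp s$.

### S3. Proof of Theorem 2

By Lemma 1 and (S.4),
$$\partial_0L(\beta^*)=-\rho b_0+O_p(n^{-1/2})\ge c\rho\quad\text{w.p.a.1,}$$
because $\rho\sqrt n\to\infty$. Let $\hat{\mathbf D}=\operatorname{diag}(\hat D_i)$. By (S.1), w.p.a.1 and for all $\Delta$,
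$$|\partial_0L(\beta^*+\Delta)-\partial_0L(\beta^*)|=\frac{|\mathbf 1^T\hat{\mathbf D}\mathbf X\mathbf X^T\hat{\mathbf D}\mathbf X\Delta|}{n(n+p)}\lesssim\|\Delta\|_n.$$
Taking $\Delta=\hat\beta-\beta^*$ completes the proof. ∎

### S4. Proof of Theorem 3

By Lemma 1, $\hat H_{\mathcal{AA}}=H_{\mathcal{AA}}+O_p(n^{-1/2})$ and $\nabla_{\mathcal A}L(\beta^*)=-\rho b_{\mathcal A}+O_p(n^{-1/2})$. This proves (i).

For (ii), note that $\hat\pi=\pi$ almost surely once one subject is censored. This event fails with exponentially small probability, so we may use the true weights.

The law of $\mathbf X$ is the same in all $2(p-1)$ models. We condition on a design with rank at least two and $\|\mathbf X\|_{\rm op}^2\lesssim n+p$. By (S.1), such designs have probability at least $1/2$ for large $n$. In Steps 1–4, expectations are conditional on the design.

*Step 1: choice of the support.* Let $G=\mathbf XW\mathbf X^T$, and write $\langle u,v\rangle=u^TGv$ and $\|u\|^2=\langle u,u\rangle$. On exterior products, use the induced semi-inner product
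$$\langle u\wedge v,u'\wedge v'\rangle=\langle u,u'\rangle\langle v,v'\rangle-\langle u,v'\rangle\langle v,u'\rangle.$$
With $f_1,\dots,f_n$ the coordinate vectors, put
$$t_0=\operatorname{tr}G,\qquad t_1=\sum_i\|\mathbf 1\wedge f_i\|^2,\qquad t_2=\sum_{i<l}\|f_i\wedge f_l\|^2.$$
The sum of a nonnegative quadratic form over the columns of $\mathbf X$ is at most $\|\mathbf X\|_{\rm op}^2$ times its trace. By Markov's inequality, at least half of the non-intercept columns $x$ satisfy
$$\|x\|^2\lesssim t_0/\rho,\qquad\|\mathbf 1\wedge x\|^2\lesssim t_1/\rho,\qquad\sum_i\|x\wedge f_i\|^2\lesssim t_2/\rho.\tag{S.6}$$
Fix such a column. We may replace $x$ by $-x$ below, and we consider the model $\eta_i=(1+x_i)/4$.

Let $u_i=\mu(X_i)D_i=1+\xi_i$, $v_i=x_iu_i$ and $w_i=D_iR_i$. The pairs $(\xi_i,w_i)$ are independent, bounded and centered. By (2.1) and Example 2,
$$E(\xi_iw_i)=-q_0I(x_i=-1).$$
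On the true support, reparametrize by $X_i^T(\beta-\beta^*)=\mu(X_i)(\theta_1+\theta_2x_i)$. Then $\|\theta\|_2\asymp\|\beta-\beta^*\|_2$, and the working loss is $n^{-2}\|w-\theta_1u-\theta_2v\|^2$. Every minimizer satisfies the normal equations, which imply
$$|\langle u,w\rangle|\le\|\theta\|_2(\|u\|^2+\|v\|^2),\qquad\langle u\wedge v,u\wedge w\rangle=\theta_2\|u\wedge v\|^2.\tag{S.7}$$

*Step 2: moderate weight on the intercept.* Let $K_0\ge1$ be an absolute constant, to be chosen in Step 3. Suppose $\|\mathbf 1\|^2\le K_0t_0/\rho$. Set $N=\langle u,w\rangle$ and $V=\|u\|^2+\|v\|^2$. Then
$$EN=-q_0\sum_{i:x_i=-1}G_{ii}.$$
For one choice of the sign of $x$, $|EN|\ge q_0t_0/2$. By (S.6), $EV\lesssim K_0t_0/\rho$.

*Step 3: large weight on the intercept.* Suppose $\|\mathbf 1\|^2>K_0t_0/\rho$. Let $\gamma$ be the largest eigenvalue of $G$. Since $G$ has rank at least two, $\gamma<t_0$. We have
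$$t_1=t_0\mathbf 1^TG\mathbf 1-\mathbf 1^TG^2\mathbf 1\ge\|\mathbf 1\|^2(t_0-\gamma),\qquad t_2=\frac{t_0^2-\operatorname{tr}G^2}2\le t_0(t_0-\gamma).$$
Hence $t_1>0$ and $t_2\le\rho t_1/K_0$.

Set $N=\langle u\wedge v,u\wedge w\rangle$ and $V=\|u\wedge v\|^2$. Expanding gives
$$u\wedge v=\mathbf 1\wedge x+\sum_i\xi_i(x_i\mathbf 1-x)\wedge f_i+\sum_{i<l}(x_l-x_i)\xi_i\xi_l\,f_i\wedge f_l,$$
$$u\wedge w=\sum_iw_i\,\mathbf 1\wedge f_i+\sum_{i<l}(\xi_iw_l-\xi_lw_i)\,f_i\wedge f_l.$$
Terms indexed by different sets of subjects are orthogonal in expectation. By (S.6) and the Cauchy–Schwarz inequality,
$$EV\lesssim\frac{t_1+t_2}\rho\lesssim\frac{t_1}\rho,\qquad EN=q_0\sum_{i:x_i=-1}\|\mathbf 1\wedge f_i\|^2+O\big(\sqrt{t_1t_2/\rho}+t_2\big).$$
The remainder is $O(t_1/\sqrt{K_0})$. For a sufficiently large $K_0$ and one choice of sign, $EN\ge q_0t_1/4$.

*Step 4: from expectations to probabilities.* In both cases, (S.7) gives $|N|\le\|\theta\|_2V$, and we have shown that $EN\ne0$ and $EV\lesssim|EN|/\rho$. For a general $G$, the variable $N$ need not concentrate. We use a fourth-moment bound instead, following the inductive proof of Bonami's lemma (O'Donnell, 2014, Chapter 9).

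Let $\mathcal V_i$ be the space of centered elements of $\operatorname{span}\{1,u_i,w_i,u_i^2,u_iw_i\}$. It is a finite-dimensional space of bounded variables, and $(u_i,w_i)$ has one of two fixed laws. Hence $E\phi^4\le K_1(E\phi^2)^2$ on every $\mathcal V_i$, for an absolute constant $K_1$.

Say that a variable has degree at most $k$ if it is a linear combination of products of at most $k$ elements from distinct spaces $\mathcal V_i$. Both versions of $N$ have degree at most four. We claim that a variable $N$ of degree at most $k$ satisfies
$$EN^4\le K_2^k(EN^2)^2,\qquad K_2=\max(16,3K_1).$$

The claim is trivial for constants. For the induction on the number of subjects, write $N=N_0+\sum_\ell\phi_\ell N_\ell$. Here the $\phi_\ell$ form an orthonormal basis of the last space, $N_0$ and the $N_\ell$ involve only the other subjects, and the $N_\ell$ have degree at most $k-1$. Put $\Sigma=\sum_\ell N_\ell^2$. Integrating over the last subject, and using $4|yz^3|\le2y^2z^2+2z^4$, gives
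$$EN^4\le E(N_0^4+8N_0^2\Sigma+3K_1\Sigma^2).$$
By the induction hypothesis, $\|N_0^2\|_{L^2}\le K_2^{k/2}EN_0^2$ and $\|\Sigma\|_{L^2}\le K_2^{(k-1)/2}E\Sigma$. The right side is therefore at most $K_2^k(EN_0^2+E\Sigma)^2$, which proves the claim.

The Paley–Zygmund inequality now gives
$$P(|N|\ge|EN|/2)\ge P(N^2\ge EN^2/4)\ge c_1:=9/(16K_2^4).$$
By Markov's inequality, $P(V>2EV/c_1)\le c_1/2$. Thus $\|\theta\|_2\ge c\rho$ with conditional probability at least $c_1/2$.

For each retained design, this conclusion holds in at least a quarter of the $2(p-1)$ models. Averaging over designs and models proves (ii). ∎

### S5. Proof of Theorem 4

Use (S.5) with the thresholded $\bar\beta$. The first-stage estimate satisfies, w.p.a.1,
$$\|\hat\beta-\beta^\circ\|_2\lesssim\sqrt\lambda,\qquad\|\hat\beta\|_1\lesssim1,\qquad|S|\le m_1,$$
where $m_1$ is a constant multiple of $1/\lambda$. By (4.1), $S\supseteq\mathcal A$. The residuals of the observed failures are bounded by a constant $K_3$, which we take to be at least $K+1$. Also $m_1\tau_n^2\to0$.

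*The weighting matrices.* We show that w.p.a.1 the eigenvalues of $W_S$ are of order one, uniformly over $|S|\le m_1$ and over current estimates supported on $S$ whose failure residuals are bounded by $K_3$.

The upper bound on $W_S^{-1}$ follows from (S.2) for $\mathbf X^T\mathbf X/n$. For the lower bound, consider the events
$$\{\delta=1,\ |\log Y-X^T\beta|\ge c,\ |X^Tv|\ge c\},\qquad\|v\|_2=1,$$
where $\beta$ and $v$ are supported on a common set of size at most $m_1$.

For small $c$, the probabilities of these events are bounded away from zero. Indeed, given $X$, the first two requirements hold with probability at least a constant times $\inf_tE_0I(|\epsilon-t|\ge c)$, which is positive. The third holds with probability bounded below, by (A) and the Paley–Zygmund inequality.

For a fixed support, each event is built from $\{\delta=1\}$ and four half-spaces. The log shatter coefficient of the whole class is therefore $\lesssim m_1\log(np)$. By the Vapnik–Chervonenkis inequality, the empirical frequencies are uniformly within $O_p(\sqrt{m_1}\tau_n)=o_p(1)$ of the probabilities. Hence $v^TW_S^{-1}v$ is bounded below.

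We now work on the event that these bounds, (S.3), and (S.2) for $\hat\Gamma$ all hold.

*One stage.* Suppose $S\supseteq\mathcal A$, $|S|=m=s+f\le m_1$, and the current failure residuals are bounded by $K_3$. The loss $Q=U_S^TW_SU_S$ has Hessian $2\hat\Gamma_{SS}W_S\hat\Gamma_{SS}$, whose eigenvalues are of order one. By (S.3), $\|\nabla Q(\beta^*)\|_2\lesssim\sqrt m\,\tau_n$.

Every solution of (3.1) has $\|\nabla Q\|_2\le\lambda\sqrt m$, so its distance from $\beta^*$ is $\lesssim\lambda\sqrt m\lesssim\sqrt\lambda$. By (4.1), all three solutions retain $\mathcal A$, and the penalty weights on $\mathcal A$ vanish in the second and third steps.

In those two steps the penalty at $\beta^*$ is zero. Thus $Q(\hat\beta)\le Q(\beta^*)$, which implies
$$\|\hat\beta-\beta^*\|_2+\|\nabla Q(\hat\beta)\|_2\lesssim\sqrt m\,\tau_n.\tag{S.8}$$

Let $j\notin\mathcal A$ be selected by the third solution. Either the second solution has $|\hat\beta_j|>\lambda/2$, or $\lambda_j\ge\lambda/2$ and so $|\partial_jQ|\ge\lambda/2$ at the third solution. By (S.8), the new number $f'$ of false positives satisfies
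$$f'\lesssim(s+f)\tau_n^2/\lambda^2.$$
Since $s\tau_n^2/\lambda^2\to0$, we obtain $f'\le(1+f)/3$ for large $n$.

Furthermore, (S.8) gives $\|\hat\beta-\beta^*\|_1\lesssim m_1\tau_n\to0$. The new failure residuals are therefore bounded by $K_3$, and the argument repeats with the same constants.

The number of false positives decreases strictly until it reaches zero, and no relevant variable is lost. The procedure thus stops at $\mathcal A$, where the final refit is the true oracle. ∎

### S6. Proof of Theorem 5

Use Example 2 with $t=d_\kappa$. Conditions (A)–(D) hold, and the nonzero coefficients are
$$\beta_0^*=(2+d_\kappa)/4,\qquad\beta_1^*=\beta_2^*=(1+d_\kappa)/4,\qquad\beta_3^*=d_\kappa/4\ge\rho/100.$$
The target $\beta^\circ$ is supported on $S=\{0,1,2\}$, and $H_{jS}=0$ for $j\ge4$.

On the block $\{0,1,2,3\}$, $H$ is proportional to the Gram matrix with cell weights $\mu^{-2}+\kappa\omega/\mu$. Denote these weights by $w_-,w_0,w_+$ for $Z_1+Z_2=-2,0,2$. By symmetry, the weighted regression of $Z_3$ on $(1,Z_1,Z_2)$ has two equal slopes. Their absolute values sum to
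$$\alpha=\frac{2w_0(w_--w_+)}{w_0(w_-+w_+)+2w_-w_+}=\frac{2(1-w_+/w_-)}{1+w_+/w_-+2w_+/w_0}.$$
Since $\mu=\mu_0e^\eta$ and $1<\omega(0)<\sqrt e$, the weights decrease with $\eta$, and
$$w_0/w_-\ge e^{-1},\qquad w_+/w_0\ge e^{-1-2d_\kappa}\ge0.336.$$
Thus $w_+/w_-\ge0.123$ and $\alpha\le0.98$.

We finish with a primal–dual witness argument (Wainwright, 2009). Take any $\lambda\ge\lambda_n$, any $\lambda_1,\lambda_2\in[0,\lambda]$, and $\lambda_j=\lambda$ for $j\ge3$. Let $\check\beta$ minimize (3.1), with $Q=L$, over vectors supported on $S$. For $j\notin S$,
$$\partial_jL(\check\beta)=\partial_jL(\beta^\circ)+\hat H_{jS}\hat H_{SS}^{-1}\{\nabla_SL(\check\beta)-\nabla_SL(\beta^\circ)\}.$$
Lemma 1 gives
$$\|\nabla L(\beta^\circ)\|_\infty=O_p(\tau_n),\qquad\max_j\|\hat H_{jS}\hat H_{SS}^{-1}-H_{jS}H_{SS}^{-1}\|_2=o_p(1).$$
The intercept component of $\nabla_SL(\check\beta)$ is zero, and the other two components are at most $\lambda$ in absolute value. Therefore, w.p.a.1 and simultaneously for all these penalty weights,
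$$\max_{j\notin S}|\partial_jL(\check\beta)|\le\{0.98+o_p(1)\}\lambda+O_p(\tau_n)<\lambda.$$
So $\check\beta$ is a global minimizer. Because the inequality is strict, every minimizer is supported on $S$.

The LASSO has penalty weights of this form. By induction, so do the two later steps, even if their tuning parameters differ. All three solutions therefore omit $Z_3$. The multi-stage active sets are nested, so $Z_3$ never returns. ∎
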